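# On the Critical Gain of the K-Winners-Take-All Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much gain the K-Winners-Take-All Hopfield network needs in order to process every input whose $K$-th and $(K+1)$-th largest entries differ. For odd $C^2$ sigmoids with negative second derivative on the positive axis, we give a necessary and sufficient condition in one real variable. For tanh we solve this condition for all $N$, $K$ and self-connections $|a|<1$. There is a single critical gain, which for fixed $a$ and large $N$ is asymptotic to $N\max(K,N-K)/(2(1-a^2))$. Above it the basins of attraction are exactly the desired ones. Below it an open set of inputs gets a wrong answer.

## I - INTRODUCTION

The K-Winners-Take-All (KWTA) Network of Majani, Erlanson and Abu-Mostafa (Majani-89) is a continuous Hopfield network (Hopfield-84) that marks the $K$ largest of its $N$ initial states. Their main theorem asserts convergence to the desired stable state when the gain is large enough. It gives no value for the gain, although a practical estimate accompanies it. Reliable parameters for related inhibitory networks were derived in (Wolfe-91). The closest later work known to us concerns a tanh variant in which the data enter as input currents, and gives computable sufficient conditions on the gain and bounds on the processing time (Calvert-00, Marinov-03). High-gain behavior is also studied in (Vidyasagar-93, Danciu-09), and other architectures use step activations (Wang-10). We know of no earlier condition on the gain of the original network that is both necessary and sufficient. Here we give one for odd S-shaped sigmoids.

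As an example, take $N=100$, $K=50$, tanh nodes and no self-connection. The estimate in (Majani-89) puts the critical gain at 99. Theorem 7 below shows that the gain needed for all untied inputs is approximately 2280. At every smaller gain, an open set of inputs fails to produce 50 winners and 50 losers.

Section II fixes the model, and Section III classifies its equilibrium states. Section IV treats the dynamics: it gives an explicit sufficient gain for general sigmoids, then the exact criterion and the settling time for odd S-shaped ones. Section V computes the critical gain, and Section VI draws consequences for design.

## II - THE NETWORK

Let $1\le K<N$, $|a|<1$, $C>0$ and $\lambda=N-1+|a|$. The network with gain $G>0$ is

$$C\frac{du_i}{dt}=-\lambda u_i+(1+a)f(Gu_i)-\Big(\sum_{j=1}^N f(Gu_j)-(2K-N)\Big).\tag{1}$$

A *sigmoid* is a $C^1$ function with $f(0)=0$, $0<f'\le f'(0)=1$ and $f(\pm\infty)=\pm1$. It is *standard* if it is also odd and $C^2$, with $f''<0$ on $(0,\infty)$.

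An input $u(0)$ is *untied* if its $K$-th largest component exceeds its $(K+1)$-th largest. The positions of its $K$ largest components are then the *winners*. We use three terms.

- The network is *correct* if, for every untied input, every limit point of the trajectory is positive at the winners and negative elsewhere.
- It is *strongly correct* if there are $u_+>0>u_-$ such that every such trajectory converges to the state with $u_+$ at the winners and $u_-$ elsewhere, and these states are asymptotically stable.
- It *fails robustly* if, for a nonempty open set of inputs, no limit point has $K$ positive and $N-K$ negative components.

Strong correctness is the conclusion of the main theorem of (Majani-89), required of all untied inputs at once.

Throughout, we write

$$b=1+a,\quad \sigma=\frac{\lambda}{bG},\quad M=\max(K,N-K),\quad L=N-M-1,\quad D=2M-N .$$

Thus $0<b<2$ and $M=L+D+1$. In the variables $x=Gu$ and the time $Gt/C$, system (1) reads

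$$\dot x_i=bH(x_i)-h(x),\qquad H(y)=f(y)-\sigma y,\qquad h(x)=\sum_jf(x_j)-(2K-N).\tag{2}$$

We need three familiar properties.

**Energy** (Cohen-83, Hopfield-84). If $bR\sigma>b+2N$, the vector field points strictly into the cube $[-R,R]^N$. The function

$$E(x)=\tfrac12h(x)^2-b\sum_i\int_0^{x_i}H(y)f'(y)\,dy$$

satisfies $\partial E/\partial x_i=-f'(x_i)\dot x_i$, so it decreases strictly along nonconstant trajectories. Every limit set is therefore a nonempty, compact, connected set of equilibria.

**Order** (Majani-89; see also Grossberg-73). Let $H[p,q]$ be the mean of $H'$ between $p$ and $q$. Then

$$\dot x_i-\dot x_j=bH[x_i,x_j]\,(x_i-x_j).\tag{3}$$

Strict inequalities and ties both persist, so we may work with *sorted* states, $x_1\ge\dots\ge x_N$. We call $x_K-x_{K+1}$ the *gap*. In a strongly correct network, the basin of each of the $\binom NK$ final states is exactly the set of untied inputs with those winners.

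**Mirror symmetry.** The substitution $x\mapsto-x$ replaces $K$ by $N-K$ and $f(y)$ by $-f(-y)$.

## III - EQUILIBRIUM STATES

At an equilibrium, $bH(x_i)=h(x)$ for all $i$. We call a sorted equilibrium *decided* if $x_K>0>x_{K+1}$, and a *repelling tie* if $x_K=x_{K+1}$ and $H'(x_K)>0$.

Suppose that $f$ is standard and $\sigma<1$. Define $\xi>0$ by $f'(\xi)=\sigma$. Then $H$ increases on $[-\xi,\xi]$ and decreases on the two outer intervals. This is the three-branch picture of (Majani-89). For $|y|\le\xi$, let $\alpha(y)\ge\xi$ and $\beta(y)\le-\xi$ be the outer solutions of $H(\cdot)=H(y)$. Set

$$\begin{aligned}F_K(y)&=Kf(\alpha(y))+f(y)+(N-K-1)f(\beta(y))-(2K-N)-bH(y)\\&=1+f(y)-bH(y)-K\big(1-f(\alpha(y))\big)+(N-K-1)\big(1+f(\beta(y))\big),\end{aligned}\tag{4}$$

and write $F=F_M$. The second line shows that $F_K\ge F$ and $F_{N-K}\ge F$. Since $b<2$, we also have

$$F_1(y)\ge f(\alpha(y))+f(y)-bH(y)>0\qquad(|y|\le\xi).\tag{5}$$

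A *fold state* is an equilibrium with $K\ge2$ whose first $K+1$ components equal $\xi$ and whose other components equal $\beta(\xi)$. We use the same name for the mirror image of such an equilibrium of the network with $N-K$ winners.

**Theorem 1:** (i) Let $f$ be any sigmoid, let $a^+=\max(a,0)$, and let

$$I=f^{-1}\Big(\Big[-\frac{N-K-1}{N-K-a^+},\ \frac{K-1}{K-a^+}\Big]\Big).$$

If $\sigma<\min_If'$, every sorted equilibrium is decided or a repelling tie.

(ii) Let $f$ be standard, $\sigma<1$, and $F>0$ on $[0,\xi)$. Then every sorted equilibrium is decided, a repelling tie, or a fold state. Fold states occur only if $F(\xi)=0$.

**Proof of Theorem 1.**

Consider a sorted equilibrium that is not decided. By mirror symmetry we may assume $y=x_{K+1}\ge0$. Put $z=x_K$.

(i) Since $f>-1$,

$$bf(y)\ge bH(y)=h(x)\ge Kf(z)+f(y)-K+1 .$$

Hence $K(1-f(z))\ge1-af(y)\ge1-a^+f(z)$, that is, $f(z)\le(K-1)/(K-a^+)$. So $y$ and $z$ lie in $I$, where $H'>0$. Now $H(y)=H(z)$ forces $y=z$.

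(ii) First let $y<\xi$. If $z>y$, the first $K$ components equal $\alpha(y)$, and all components are at least $\beta(y)$. Then $h(x)\ge F_K(y)+bH(y)>bH(y)$, which is impossible. So the state is a repelling tie.

Now let $y\ge\xi$. Then $H(y)\le H(\xi)$, so all components are at least $\beta(\xi)$, and

$$bH(\xi)\ge h(x)\ge F_K(\xi)+bH(\xi).$$

By continuity, $F_K(\xi)\ge F(\xi)\ge0$. Equality therefore holds throughout. This gives $F(\xi)=F_K(\xi)=0$ and the components of a fold state, and (5) gives $K\ge2$. ∎

**Theorem 2:** Let $f$ be standard, $\sigma<1$, and $F>0$ on $[-\xi,0)$. Then there is at most one decided equilibrium, and its components take two values.

**Proof of Theorem 2.**

Suppose a decided equilibrium has $y=x_{K+1}\in[-\xi,0)$. The only positive solution of $H(\cdot)=H(y)$ is $\alpha(y)$. So $h(x)\ge F_K(y)+bH(y)>bH(y)$, a contradiction. Hence $x_{K+1}<-\xi$. In the same way, $F_{N-K}>0$ gives $x_K>\xi$.

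Since $H$ decreases on each outer interval, the state has two values, both strictly decreasing functions of $h$. But $h(x)$ increases with each component, so only one value of $h$ is possible. ∎

A correct network satisfying the conclusion of Theorem 2 is strongly correct. Indeed, the decided equilibrium attracts all inputs with the same winners, and these form a neighborhood of it. It is then a strict local minimum of $E$, and hence asymptotically stable.

## IV - THE DYNAMICS

### IV-1. CONDITIONS FOR CORRECTNESS

**Theorem 3:** For any sigmoid, the network is correct whenever $G>\lambda/(b\min_If')$, with $I$ as in Theorem 1.

**Theorem 4:** For a standard sigmoid, the network is correct if and only if

$$G>\lambda/b\quad\text{and}\quad F(y)>0\ \text{ for all }0\le y<\xi .$$

It fails robustly if $G\le\lambda/b$, or if $F$ takes a negative value on $[0,\xi]$.

**Proof of Theorems 3 and 4.**

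We use two lemmas. The first rests on the fact that distinct components separate where $H'>0$, an idea familiar from bistable equations coupled through a mean (see Hilhorst-15, Park-23). Fold states need a further argument.

**Lemma 1:** Let $\sigma<1$. Suppose that every sorted equilibrium is decided, a repelling tie, or (for standard $f$) a fold state. Then the network is correct.

**Proof of Lemma 1.**

Take a sorted untied trajectory with limit set $\Omega$. Since $H$ is injective near $0$, the gaps of decided equilibria are bounded away from zero. The other equilibria have gap zero. As $\Omega$ is connected, either it consists of decided equilibria, as required, or the gap tends to zero.

Assume the latter. We show that each $e\in\Omega$ has a neighborhood $U$ such that $H[x_K,x_{K+1}]>0$ at all late times at which $x\in U$. Finitely many such neighborhoods cover $\Omega$. By (3), the positive gap then eventually increases, a contradiction.

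For a repelling tie the claim follows from continuity. So let $e$ be a fold state, say with its first $n=K+1\ge3$ components equal to $\xi$. Use the inner product $\langle p,q\rangle=\sum f'(e_i)p_iq_i$. The Jacobian $J$ of (2) at $e$ satisfies

$$\langle p,Jp\rangle=b\sum_if'(e_i)H'(e_i)p_i^2-\Big(\sum_if'(e_i)p_i\Big)^2.\tag{6}$$

Let $\Pi$ replace the first $n$ coordinates by their mean. Since $H'(\xi)=0>H'(\beta(\xi))$, we have $\Pi J=J\Pi$, and (6) is negative definite on the range of $\Pi$.

Put $Y=\Pi(x-e)$, $\Delta=x_1-x_n>0$ and $Z=\|Y\|/\Delta$. In the closed ball $U$ of small radius $r$ about $e$,

$$\dot Y=JY+O(r)(\|Y\|+\Delta),\qquad\dot\Delta=O(r)\Delta .$$

So the upper right derivative of $Z$ is at most $-cZ+c'r$, where $c,c'>0$ do not depend on $r$. The same estimates show that a sorted equilibrium on $\partial U$ has $\Delta>0$ and $Z\le c'r/c$.

Either the trajectory eventually stays in $U$, or its late visits to $U$ begin arbitrarily near equilibria on $\partial U$. In both cases $Z\le2c'r/c$ at all late times spent in $U$. At those times the mean $\mu$ of $x_1,\dots,x_n$ is $\xi+O(r)\Delta$.

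Let $p=(x_{n-1}+x_n)/2$. Since $n\ge3$, we have $n\mu\ge x_1+(n-1)p\ge np+\Delta/2$. For small $r$ it follows that $p\le\xi-\Delta/(4n)$, and that $|x_i-\xi|\le2\Delta$ for $i\le n$. Therefore

$$H[x_K,x_{K+1}]=f''(\xi)(p-\xi)+o(1)\Delta>0,$$

where $o(1)$ tends to zero with $r$. ∎

**Lemma 2:** Let $f$ be standard and $\sigma<1$. If $F(y)<0$ for some $y\in[0,\xi)$, the network fails robustly.

**Proof of Lemma 2.**

We may take $K=M$. Fix a large invariant cube. Let $S$ be the set of its points whose $(K+1)$-th largest component is at least $y$, and $S_0$ the subset where that component equals $y$. Let $x$ be a sorted minimizer of $E$ on $S$. It is not on a face of the cube, since moving inward would lower $E$.

Suppose that $x\in S_0$. Raising $x_{K+1}$ keeps us in $S$, so $h(x)\ge bH(y)$. Components different from $y$ can move both ways, so they satisfy $bH(x_i)=h(x)$. Every component thus lies in

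$$\{H\ge H(y)\}=(-\infty,\beta(y)]\cup[y,\alpha(y)].$$

If $K+2\le N$ and $x_{K+2}=y$, change the outputs $f(x_{K+1})$ and $f(x_{K+2})$ by small opposite amounts. This keeps the state in $S$ and leaves $h$ fixed. It lowers $E$, because $H$ is strictly increasing near $y$. Hence $x_j<y$, and so $x_j\le\beta(y)$, for all $j\ge K+2$. But then $h(x)\le F(y)+bH(y)<bH(y)$, a contradiction.

It follows that $\min_SE<\min_{S_0}E$. The interior points of the cube that lie in $S$ and have $E<\min_{S_0}E$ form a nonempty open set. Their trajectories never reach $S_0$, so their limit points have at least $K+1$ nonnegative components. ∎

Theorem 1 and Lemma 1 give Theorem 3 and the sufficiency in Theorem 4. For necessity, take $K=M$. If $\sigma\ge1$, then $H$ is strictly decreasing, every equilibrium has equal components, and every input fails. If $F$ is negative somewhere on $[0,\xi]$, continuity and Lemma 2 apply. Finally, suppose $F(y)=0$ with $0\le y<\xi$. The state with $M$ components $\alpha(y)$, one component $y$ and $L$ components $\beta(y)$ is then an untied equilibrium that is not decided. Used as an input, it shows that the network is not correct. ∎

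### IV-2. THE SETTLING TIME

Suppose the network is strongly correct. Fix $R_0>(b+2N)/\lambda$ and a tolerance $0<\varepsilon<\min(u_+,|u_-|)$. Consider the inputs in $[-R_0,R_0]^N$ whose $K$-th and $(K+1)$-th largest entries differ by at least $\delta$. Let $T(\delta)$ be the supremum, over these inputs, of the time needed for every $u_i(t)$ to come and remain within $\varepsilon$ of its limit.

**Theorem 5:** Let $f$ be standard, the network strongly correct, and $F(\xi)>0$. Let $\gamma$ be the largest zero in $[0,\xi)$ of

$$\Theta(y)=(M+1)f(y)+Lf(\beta(y))-D-bH(y).$$

Then, with all parameters fixed,

$$T(\delta)\sim\frac{C\ln(1/\delta)}{bGf'(\gamma)-\lambda}\qquad(\delta\to0).$$

**Proof of Theorem 5.**

The zero exists because $\Theta(0)\le0<F(\xi)=\Theta(\xi)$. We work with (2). Put $\nu=bH'(\gamma)>0$ and fix $0<\eta<\nu$.

A repelling tie at a level $y\ge0$ satisfies

$$bH(y)\ge(K+1)f(y)+(N-K-1)f(\beta(y))-(2K-N)\ge\Theta(y)+bH(y),$$

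because the middle expression decreases with $K$. So $y\le\gamma$. By mirror symmetry and Theorem 1, all undecided sorted equilibria lie in the open set $U$ where $bH[x_K,x_{K+1}]>\nu-\eta$.

Let $V$ be an open neighborhood of the decided equilibrium from which trajectories stay within the tolerance. The sorted states of the cube outside $U\cup V$ form a compact set without equilibria. On it $E$ decreases at a rate bounded below, so the total time spent there is uniformly bounded. The logarithm of the gap is bounded above, has derivative at least $-b\sigma$ everywhere, and has derivative at least $\nu-\eta$ in $U$. Hence $V$ is reached by time $\ln(1/\delta)/(\nu-\eta)+O(1)$.

For the lower bound, take $K=M$. The state $e$ with $M+1$ components $\gamma$ and $L$ components $\beta(\gamma)$ is an equilibrium inside the cube. Start from $e$ with $x_{M+1}$ lowered by $G\delta$. Formula (6) holds at any equilibrium, and here it gives $\langle p,Jp\rangle\le\nu\|p\|^2$. So the trajectory stays in a small fixed ball about $e$ for a time at least $\ln(1/\delta)/(\nu+\eta)-O(1)$. Since $e$ has gap zero, a small enough ball lies outside the tolerance. Let $\eta\to0$ and multiply the times by $C/G$. ∎

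## V - THE CRITICAL GAIN

In this section $f$ is standard. For $\sigma<1$ we write $w=f(\xi)$ and $m=f(\alpha(0))$. Note that $m=\sigma\alpha(0)$.

### V-1. LARGE NETWORKS

The tail of the sigmoid is described by the increasing function $\rho(v)=f'(f^{-1}(1-v))$, $0<v<1$.

**Theorem 6:** Let $f$ be standard. Suppose there is $\kappa>0$ such that $\rho(cv)/\rho(v)\to c^\kappa$ as $v\to0$, for every $c>0$. Put

$$G^*=\frac{\lambda}{(1+a)\,\rho\big((1-a)/M\big)} .$$

Fix $a$ and $0<\eta<1$. For all sufficiently large $N$ and all $K$, the network is strongly correct for every $G\ge(1+\eta)G^*$, and fails robustly at $G=(1-\eta)G^*$.

**Proof of Theorem 6.**

In both cases $\sigma=\rho(1-w)$ tends to zero as $N\to\infty$, uniformly in $K$ and $G$. Since $f'$ is decreasing and integrable on $(0,\infty)$, we have $yf'(y)\to0$ as $y\to\infty$. Thus $w\to1$, $\sigma\xi\to0$, and

$$\frac{\rho(1-m)}{\rho(1-w)}=\frac{\alpha(0)f'(\alpha(0))}{m}\to0 .$$

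By the hypothesis on $\rho$, this gives $1-m=o(1-w)$.

Let $G\ge(1+\eta)G^*$. For large $N$ we have $M(1-w)\le c$ with a constant $c<1-a$. On $[-\xi,0]$, formula (4) gives

$$F\ge\min(1,b)(1-\sigma\xi)-M(1-m)>0 .$$

Suppose $F(y)\le0$ for some $y\in[0,\xi]$, and put $A=f(\alpha(y))\ge w$. By (4),

$$c\ge M(1-A)\ge1-af(y)\ge1-|a| .$$

So $1-w=O(1-A)$, and therefore $\sigma=O(f'(\alpha(y)))$. Then $A-f(y)=\sigma(\alpha(y)-y)\to0$, so $f(y)\to1$ and $c\ge1-a-o(1)$. This is impossible for large $N$. Theorems 2 and 4 now give strong correctness.

If $G=(1-\eta)G^*$, then $M(1-w)\to(1-a)(1-\eta)^{-1/\kappa}>1-a$. Hence, for large $N$,

$$F(\xi)\le1-aw+b\sigma\xi-M(1-w)+M(1-m)<0,$$

and Theorem 4 applies. ∎

### V-2. THE EXACT VALUE FOR TANH

We come to the main result.

**Theorem 7:** Let $f=\tanh$, $1\le K<N$ and $|a|<1$.

(i) If $N=2K\le6$, put $G_c=\lambda/(1+a)$. The network is strongly correct for every $G>G_c$.

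(ii) In all other cases, the equations

$$\begin{aligned}(1-w^2)(\operatorname{artanh}w+\operatorname{artanh}B)&=w+B,\\(M+1)w-(N-M-1)B-(2M-N)&=(1+a)\big(w-(1-w^2)\operatorname{artanh}w\big)\end{aligned}\tag{7}$$

have exactly one solution $(w_c,B_c)$ in $(0,1)^2$. The network is strongly correct for every

$$G\ge G_c=\frac{\lambda}{(1+a)(1-w_c^2)} .$$

(iii) In both cases, the network fails robustly at every remaining gain.

(iv) For fixed $a$, uniformly in $K$ as $N\to\infty$,

$$G_c=\frac{\lambda}{2(1-a^2)}\big(M-(1+a)\ln M+O(1)\big).$$

**Proof of Theorem 7.**

We show that the single number $F(\xi)$ decides the behavior of the network (Lemmas 3 to 5), and that it changes sign at most once as the gain grows (Lemma 6).

Take $K=M$ and $\sigma<1$, so that $\sigma=1-w^2$. For $0\le y\le\xi$, write

$$\Gamma=f(y),\qquad A=f(\alpha(y)),\qquad B=-f(\beta(y)),\qquad d=w-\Gamma .$$

Let $B_*$ be the value of $B$ at $y=\xi$. Then $0\le\Gamma\le w\le A\le m\le B\le B_*$, and

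$$F(\xi)=2w-bH(\xi)-L(B_*-w)-D(1-w).\tag{8}$$

Let $j(v)=1/(1-v^2)$, the derivative of artanh. Two distinct points have the same value of $H$ exactly when the mean of $j$ between their outputs is $1/\sigma=j(w)$. Since $j$ is convex, so is the set

$$\mathcal C=\Big\{(p,q)\in(-1,1)^2:\int_0^1j\big(p+\theta(q-p)\big)\,d\theta\le j(w)\Big\}.$$

**Lemma 3:** Let $w_0=\sqrt2-1$. For $0\le y\le\xi$:

(a) $m\ge w\,(2-\max(w,w_0))$;

(b) $(m/w-1)\,d\le A-w\le d$;

(c) $2\sigma(\alpha(y)-\xi)\ge d$.

**Proof of Lemma 3.**

(a) We have $1/\sigma=\operatorname{artanh}(m)/m\le(1-m^2)^{-1/3}$. This is a form of Lazarević's inequality. To check it, note that both power series in $m^2$ start with 1, and that their ratios of consecutive coefficients satisfy $\frac{2k+1}{2k+3}\le\frac{k+1/3}{k+1}$. Hence

$$(m/w)^2\ge3-3w^2+w^4=(2-w)^2+(1-w)^2(w^2+2w-1).$$

The last term is nonnegative for $w\ge w_0$. For $w\le w_0$, use that $3-3w^2+w^4$ decreases.

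(b) The points $(w,w)$ and $(0,m)$ lie in $\mathcal C$, so $(\Gamma,\ w+(m/w-1)d)$ does too. The mean of $j$ over $[\Gamma,q]$ increases strictly with $q$ and equals $j(w)$ at $q=A$. This gives the left inequality. Jensen's inequality gives $j((A+\Gamma)/2)\le j(w)$, which is the right one.

(c) For $0\le r\le w$, put $p=\xi+r/(2\sigma)$, $q=\operatorname{artanh}(w-r)$ and $\theta=r(2w-r)/\sigma$. Then $f'(q)=\sigma(1+\theta)$. Since $(\ln f')'=-2f$, and $f$ lies below its tangent at $\xi$ on $[\xi,\infty)$,

$$\frac{f'(p)}\sigma\ge\exp\Big(-\frac{wr+r^2/4}{\sigma}\Big)\ge e^{-2\theta}\ge\frac{1-\theta}{1+\theta}.$$

Consequently

$$\frac{d}{dr}H(p)=\frac12\Big(\frac{f'(p)}\sigma-1\Big)\ge-\frac\theta{1+\theta}=\frac d{dr}H(q).$$

Both values equal $H(\xi)$ at $r=0$. At $r=d$ we obtain $H(p)\ge H(y)=H(\alpha(y))$, so $\alpha(y)\ge p$. ∎

**Lemma 4:** If $F(\xi)\ge0$, then $F>0$ on $[0,\xi)$.

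**Proof of Lemma 4.**

For $M=1$ this is (5). Let $M\ge2$ and $0\le y<\xi$. Put $\omega=H(\xi)-H(y)>0$, and define the real number $M'$ by

$$M'(1-w)=1+w-bH(\xi)+L(1-B_*).$$

The hypothesis says that $M'\ge M$. From (4) and $B\le B_*$,

$$F(y)\ge M'(A-w)-d+b\omega .\tag{9}$$

If $w\le w_0$, Lemma 3 gives $A-w\ge(1-w_0)d\ge d/2$. Since $M'\ge2$, the right side of (9) is positive.

Now let $w>w_0$. Using $H(\xi)=w-\sigma\xi$, we have

$$M'\ge\Big(1-\frac b2\Big)M_0+\frac b2M_2,\qquad M_0=\frac{1+w}{1-w},\qquad M_2=1+2(1+w)\xi .$$

Lemma 3(a,b) gives $A-w\ge(1-w)d$, so $M_0(A-w)>d$. Also $M_2\ge1+2(1+w_0)w_0>2$, and $A-w+\omega=\sigma(\alpha(y)-\xi)$. So Lemma 3(c) gives $M_2(A-w)+2\omega\ge d$. Averaging these two inequalities with weights $1-b/2$ and $b/2$ shows that the right side of (9) is positive. ∎

**Lemma 5:** If $F(\xi)\ge0$, there is at most one decided equilibrium, and its components take two values.

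**Proof of Lemma 5.**

First let $L\ge1$. For $0\le y\le\xi$, oddness and Lemma 3(b) give

$$F(-y)=B-\Gamma+bH(y)+L(B-A)-D(1-B)\ge2(m-w)-D(1-m).$$

This is positive if $D=0$. If $D\ge1$, then (8) gives both $D(1-w)<2w$ and $1+m<4w$. The second inequality forces $w>w_0$, since otherwise

$$1+m\ge w/w_0+(2-w_0)w=4w .$$

So $m\ge2w-w^2$, and

$$D(1-m)\le D(1-w)^2<2w(1-w)\le2(m-w).$$

Thus $F>0$ on $[-\xi,0]$, and Theorem 2 applies.

Now let $L=0$, so that $N-K=1$. By (5) and the proof of Theorem 2, the first $N-1$ components of a decided equilibrium have a common value greater than $\xi$. The last component $y$ therefore lies in $(\beta(\xi),0)$. The definitions of $\alpha$ and $F$ extend to this interval, and the equilibrium equation is $F(y)=0$. With $v=f(y)$,

$$F=Mf(\alpha(y))+v-D-bv+b\sigma\operatorname{artanh}v .$$

Here $f(\alpha(y))=\max\{q:(v,q)\in\mathcal C\}$ is concave in $v$, and so is artanh for $v\le0$. Thus $F$ is concave in $v$. It is positive at the endpoint $v=0$ by Lemma 4, so it has at most one zero. ∎

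**Lemma 6:** Regard $F(\xi)$ as a function of $w\in(0,1)$. If $N=2K\le6$, it is always positive. Otherwise there is $w_c\in(0,1)$ such that it has the sign of $w-w_c$.

**Proof of Lemma 6.**

Write $B=B_*$, $\tau=2\xi$ and $W=(B-w)/(\sigma\xi)>0$. We first show that $W$ decreases strictly from $W(0+)=1$.

The mean of $v^2j(v)=j(v)-1$ over $[-B,w]$ equals $w^2j(w)$. As $w\to0$, this forces $B\to0$ and then $(B^2-Bw+w^2)/(3w^2)\to1$. Hence $B/w\to2$ and $W\to1$.

The function $B$ is smooth, because $H'(\beta(\xi))\ne0$. Differentiating $\sigma(\xi+\operatorname{artanh}B)=w+B$ gives

$$\frac{dB}{dw}=\frac{2w(1-B^2)}{\sigma(B-w)} .$$

Using $dw/d\xi=\sigma$ and $w/\sigma=\frac12\sinh\tau$, this becomes

$$\tau W\frac{dW}{d\tau}=-P(\tau,W),\qquad P(\tau,X)=X^2+(2\cosh\tau-1)X-\frac{2\sinh\tau}\tau .\tag{10}$$

Let $W_0(\tau)$ be the unique positive root of $P(\tau,\cdot)$, so that $W_0(0+)=1$. For $r=(\tanh\tau)/\tau<1$ we have $P(\tau,r)=r^2-r<0$, and so $W_0>r$. Moreover,

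$$\frac{\partial P}{\partial\tau}=2\sinh\tau\,\Big(X-\frac{\tau\coth\tau-1}{\tau^2}\Big),\qquad\frac{\tau\coth\tau-1}{\tau^2}<r .$$

The last inequality is equivalent to $\tau<\sinh\tau\cosh\tau$. Both partial derivatives of $P$ are thus positive at $X=W_0$, and $W_0'<0$.

By (10), $W-W_0$ has positive derivative at each of its zeros. So if $W\le W_0$ at some $\tau_1$, then $W<W_0$ on $(0,\tau_1)$, and $W$ increases there. This would give $1=W(0+)<W(\tau_1)\le W_0(\tau_1)<1$. Therefore $W>W_0$ everywhere, and $W'<0$.

Now $2w-bH(\xi)=(2-b)w+b\sigma\xi>0$. By (8), $F(\xi)$ has the sign of $1-Q$, where

$$Q=\frac{LW+D/((1+w)\xi)}{(2-b)(\sinh\tau)/\tau+b}.$$

If $L=D=0$, then $Q=0$. Otherwise $Q$ decreases strictly to $0$. Its limit at $w=0$ is $+\infty$ if $D>0$, and $L/2$ if $D=0$. So $Q<1$ throughout when $D=0$ and $L\le2$, which is the case $N=2K\le6$. In every other case $Q$ crosses 1 exactly once. ∎

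We can now finish. As $G$ increases from $\lambda/b$ to $\infty$, $w$ increases from 0 to 1. Equations (7) say that $B=B_*$ and $F(\xi)=0$. If $F(\xi)\ge0$, the network is strongly correct by Lemmas 4 and 5 and Theorem 4. If $F(\xi)<0$ or $G\le\lambda/b$, it fails robustly by Theorem 4. Together with Lemma 6, this proves (i), (ii) and (iii).

For (iv), take $G=G_c$. Theorem 6, with $\rho(v)=v(2-v)$, shows that $M(1-w)\to1-a$. So $\alpha(0)=m/\sigma$ is of order $M$, and $1-B_*\le1-m$ is exponentially small in $M$. The equation $F(\xi)=0$ can be written

$$\frac{1-a+L(1-B_*)}{1-w}=M-a-b(1+w)\xi .$$

Finally, $(1+w)\xi=\ln M+O(1)$ and $1/\sigma=1/(2(1-w))+O(1)$. Substituting in $G_c=\lambda/(b\sigma)$ gives (iv). ∎

## VI - DISCUSSION

For $K=N/2$, the practical estimate of the critical gain in (Majani-89) is $\lambda/(1+a)$. With tanh nodes, and with all untied inputs required to work, this value is exact for $N=2,4,6$ and for no other $N$. For large $N$ it is too small by a factor asymptotic to $N/(4(1-a))$.

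For tanh and $a\ge0$, the bound of Theorem 3 has the closed form

$$G>\frac{\lambda(M-a)^2}{(1-a^2)(2M-1-a)} .$$

By Theorem 7(iv), it is asymptotically optimal.

The same paper favors a self-connection near $+1$ over one near $-1$. Under the hypotheses of Theorem 6, the leading term of the required gain depends on $a$ through $1/((1+a)(1-a)^\kappa)$. Both extremes are costly, and the minimum is at $a=(1-\kappa)/(1+\kappa)$. For tanh the minimum is at $a=0$, and the gain is of order $N^2$. For $f(y)=\frac2\pi\arctan\frac{\pi y}2$ we have $\rho(v)=\sin^2(\pi v/2)$, so the minimum is at $a=-1/3$, and the gain is of order $N^3$.

All these results concern identical nodes without noise. Theorem 4 identifies the correct gains for every standard sigmoid, but we have proved that they form a half-line only for tanh.

## VII - CONCLUSION

For standard sigmoids, the correctness of the KWTA Network on all untied inputs is decided by the sign of one function of one variable. For tanh, one value of that function suffices. The requirement of a large enough gain is thereby replaced by an exact threshold, known for every $N$, $K$ and $|a|<1$, together with the behavior at the threshold itself.

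## REFERENCES

**Calvert-00.** B. D. Calvert and C. A. Marinov, "Another K-winners-take-all analog neural network," *IEEE Trans. Neural Networks* 11, 2000.

**Cohen-83.** M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Systems, Man, and Cybernetics* 13, 1983.

**Danciu-09.** D. Danciu and V. Răsvan, "Gradient like behavior and high gain design of KWTA neural networks," in *Bio-Inspired Systems: Computational and Ambient Intelligence*, Springer, 2009.

**Grossberg-73.** S. Grossberg, "Contour enhancement, short term memory, and constancies in reverberating neural networks," *Studies in Applied Mathematics* 52, 1973.

**Hilhorst-15.** D. Hilhorst, H. Matano, T. N. Nguyen and H. Weber, "On the large time behavior of the solutions of a nonlocal ordinary differential equation with mass conservation," arXiv:1501.05103, 2015.

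**Hopfield-84.** J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA* 81, 1984.

**Majani-89.** E. Majani, R. Erlanson and Y. Abu-Mostafa, "On the K-Winners-Take-All Network," *Advances in Neural Information Processing Systems* 1, 634–642, 1989.

**Marinov-03.** C. A. Marinov and B. D. Calvert, "Performance analysis for a K-winners-take-all analog neural network: basic theory," *IEEE Trans. Neural Networks* 14, 2003.

**Park-23.** S. Park and R. L. Pego, "Convergence and non-convergence in a nonlocal gradient flow," arXiv:2308.04281, 2023.

**Vidyasagar-93.** M. Vidyasagar, "Location and stability of the high-gain equilibria of nonlinear neural networks," *IEEE Trans. Neural Networks* 4, 1993.

**Wang-10.** J. Wang, "Analysis and design of a k-winners-take-all model with a single state variable and the Heaviside step activation function," *IEEE Trans. Neural Networks* 21, 2010.

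**Wolfe-91.** W. J. Wolfe et al., "K-winner networks," *IEEE Trans. Neural Networks* 2, 1991.
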